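# A Fourth-Root Law for Federated LQR with Similar Controllable Agents over Noisy and Lossy Uplinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the uplink traffic of federated LQR must grow with the channel noise. Each of $M$ agents sends gradient projections or costs, one scalar per packet. A packet arrives with probability $q$ and carries Gaussian noise of fixed variance $\sigma^2$. With probability $1-\delta$, every gain used must stabilize the fleet and the final gain must be nearly optimal. The redundancy rule of Rostami, Talebi, and Kia for this task is linear in $W=\sigma^2\log(1/\delta)$. We show that the optimal expected number of packets per agent is $\Theta(W^{1/4}/q)$ for gradient messages and $\Theta(W^{1/2}/q)$ for cost messages. This holds in every dimension, on sufficiently large known compact classes of controllable plants with small heterogeneity $\epsilon>0$. It requires a small fixed accuracy target above a multiple of $\epsilon^2$, small $\delta\le1/(M\sigma)$, and large $W$. The constants are not explicit, and the optimal scheme uses gains close to instability. We also show that linear growth in $W$ is necessary if the cost is capped during learning or, for large enough fleets, if the target lies below a small multiple of $\epsilon^2$.

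## I. Introduction

In federated LQR, a server learns one feedback gain for a fleet of similar plants from the agents' reports. The agents run every gain that the server issues, so uplink errors threaten stability as well as accuracy. Rostami, Talebi, and Kia [1] address this with ResiFedLQR, which averages redundant scalar messages. When noise dominates, their rule asks each agent for on the order of $d\sigma^2\log(dT/\delta)/(Mq^2)$ packets in each of $T$ rounds, where $d$ is the number of entries of the gain.

This is the usual price of estimating a bounded signal in Gaussian noise. LQR messages, however, are unbounded: they diverge at the boundary of the stabilizing set. A server that approaches the boundary hears them above the noise, but it has to stop before crossing. This raises three questions. *(RQ1) How few packets suffice for stabilizing learning with the messages of [1]? (RQ2) Does the type of message change the order of this number? (RQ3) When is the linear rule unavoidable?*

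*Related Work:* Policy gradient methods for LQR are analyzed in [2], [3], and Li and Xie [4] obtain stability and convergence with polylogarithmic dependence on the confidence level. Federated versions over ideal links appear in [5], [6]. Over such links, Lee and Matni [7] remove the heterogeneity bias for sufficiently similar plants. These analyses, like that of [1], work inside a sublevel set of the cost. Han, Kostina, and Hassibi [8] prove a communication converse for a different task, namely the number of bits needed for low regret.

Near marginal stability, Ziemann et al. [9] show that gradient estimates become noisy. Liu [10] derives an inverse-square growth of the continuous-time gradient near a simple critical eigenvalue. Our Lemma 1 needs no assumption on the critical eigenvalues, because the server cannot know which part of the boundary it is approaching. Its proof uses the classical bound on an impulse response by Hankel singular values [11]. Learning a plant by raising the gain to the stability limit goes back to Ziegler and Nichols [12], and limiting each step by a certified margin is standard in safe optimization [13]. We are not aware of an earlier packet bound for this problem that is sublinear in $W$, or of a matching converse.

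*Contributions:* For controllable plants in a known compact class, and a fixed Gaussian noise floor, we prove the following.

- A server, EdgeFedLQR, keeps all gains stabilizing and reaches a gap $O(\epsilon^2+H^{-2})$ with $O(H/q)$ expected packets per agent. It needs $H^4\gtrsim\sigma^2\log(MH/\delta)$ with gradient messages and $H^2\gtrsim\sigma^2\log(MH/\delta)$ with cost messages (Theorem 1).
- If the class is large enough, no adaptive server using these messages improves either exponent, even when the agents compute exactly (Theorem 2).
- On such classes, linear growth in $W$ is necessary under a fixed cost cap. For $M\ge d+2$, it is also necessary for accuracy below a small multiple of $\epsilon^2$ (Theorem 3).

*Outline:* Section II states the model. Section III relates message size to stability margin, and Section IV presents the algorithm. Section V gives the bounds, and Section VI concludes. The appendix contains the proofs.

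*Notation:* $[M]=\{1,\dots,M\}$. The Frobenius norm is $\|\cdot\|$ and the spectral norm is $\|\cdot\|_2$. The spectral radius of a matrix, or the root radius of a polynomial, is $\rho$. Gains are identified with vectors in $\mathbb R^d$, $d=n_un_x$. The positive constants $c,C$ may change from line to line. Unless a subscript indicates otherwise, they depend only on the data $(n_x,n_u,Q,R,\Sigma_0,K_0,L)$ introduced next.

## II. Problem Formulation and Objective

A plant $\theta=(A,B)$ evolves as $x_{k+1}=Ax_k+Bu_k$, with $x_k\in\mathbb R^{n_x}$ and $u_k=-Kx_k\in\mathbb R^{n_u}$. Given weights $Q,R\succ0$ and initial second moment $\Sigma_0\succ0$, its cost is
$$J_\theta(K)=\sum_{k\ge0}\big\|Q_K^{1/2}(A-BK)^k\Sigma_0^{1/2}\big\|^2,\qquad Q_K=Q+K^\top RK .$$
The cost is finite exactly on the stabilizing set $\mathcal S(\theta)=\{K:\rho(A-BK)<1\}$. Its minimizer is $K_\star(\theta)$. The plants $\theta$ and $-\theta$ have the same cost.

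A fleet $(\theta_1,\dots,\theta_M)$ has cost $J_{\rm avg}=\frac1M\sum_nJ_{\theta_n}$ and stabilizing set $\mathcal S=\bigcap_n\mathcal S(\theta_n)$.

**Assumption 1 (Class of fleets).** The server knows a gain $K_0$ and numbers $L,\epsilon$ such that $\|\theta_n-\theta_{n'}\|\le\epsilon$ for all $n,n'$, and every $\theta_n$ lies in
$$\mathcal P_L=\Big\{\theta:\ \|A\|,\ \|B\|,\ J_\theta(K_0)\le L,\quad \sum_{k<n_x}A^kBB^\top (A^k)^\top\succeq I/L\Big\}.$$
The set of these fleets is $\mathcal F_\epsilon$. □

The set $\mathcal P_L$ is compact, since the cost is lower semicontinuous. Every controllable plant stabilized by $K_0$ lies in it for large $L$.

We index the type of message by $\beta$. Put $m_\theta=J_\theta$ for *cost messages* ($\beta=1$), and $m_\theta=\nabla J_\theta$ for *gradient messages* ($\beta=2$).

**Assumption 2 (Local reports).** At a gain $K\in\mathcal S$, agent $n$ holds a report $\tilde m_n(K)$ with
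$$\|\tilde m_n(K)-m_{\theta_n}(K)\|\le\tfrac12\|m_{\theta_n}(K)\|+1 .$$
The error is otherwise arbitrary. □

If a random estimator meets this bound only with high probability, its total failure probability is added to $\delta$ in Theorem 1. The lower bounds use exact reports.

**Assumption 3 (Uplink).** For each packet, the server selects a gain $K$ and an agent $n$, using all past observations and its own randomness. If $\beta=1$, the payload is $\tilde m_n(K)$. If $\beta=2$, the server also selects $v$ with $\|v\|^2\le d$, and the payload is $v^\top\tilde m_n(K)$. Each packet is delivered independently with probability $q\in(0,1]$, and the server sees whether it arrived. A delivered payload is observed with independent $\mathcal N(0,\sigma^2)$ noise. □

This covers the projections, coordinates, and costs of [1]. As in [1], the downlink is reliable and the scale of the payload is fixed.

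The server finally outputs a gain $\widehat K$. The *gains of a run* are the selected gains followed by $\widehat K$. A run ends in failure as soon as one of them lies outside $\mathcal S$.

**Definition 1 (Resilience and budget).** A server is *$(\alpha,\delta)$-resilient* if, for every fleet in $\mathcal F_\epsilon$ and all admissible reports, the following holds with probability at least $1-\delta$: all gains of the run lie in $\mathcal S$, and
$$J_{\rm avg}(\widehat K)-\min J_{\rm avg}\le\alpha .$$
Its *budget* $N$ is the worst-case expected number of packets sent by one agent during the whole run. □

Our objective is to find the order of $N^\star_\beta$, the infimum of the budgets of resilient servers, as a function of $W=\sigma^2\log(1/\delta)$.

## III. Scalar Messages near the Stability Boundary

We measure proximity to instability by
$$\Gamma_\theta(K)=\sum_{k\ge0}\|(A-BK)^k\|_2 .$$
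The next lemma shows that a message of moderate size certifies a ball of stabilizing gains.

**Lemma 1 (Messages certify a margin).** For each $b>0$ there is $C_b$ such that, for all $\theta\in\mathcal P_L$ and all $K\in\mathcal S(\theta)$ with $\|K\|\le b$:

(a) $\Gamma_\theta(K)\le C_bJ_\theta(K)$ and $\Gamma_\theta(K)\le C_b\,(1+\|\nabla J_\theta(K)\|)^{1/2}$;

(b) $\|\nabla J_\theta(K)\|\le C_bJ_\theta(K)^2$;

(c) if $\|B\Delta\|_2\,\Gamma_\theta(K)\le\frac12$, then $K+\Delta\in\mathcal S(\theta)$ and $\Gamma_\theta(K+\Delta)\le2\Gamma_\theta(K)$. □

Thus a message of size at most $\tau\ge1$ permits a step of order $\tau^{-1/\beta}$. One packet resolves sizes of order $\sqrt W$ with confidence $1-\delta$. A path of fixed length should therefore take about $W^{1/(2\beta)}$ packets.

The exponent $1/2$ in (a) is attained by scalar plants, and the improvement over [1] rests on it. Gradient domination [2] gives only $\Gamma_\theta\le C(1+\|\nabla J_\theta\|^2)$, which would lead back to $W$ packets.

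## IV. EdgeFedLQR: Learning from the Stability Boundary

The server follows a finite set $\Pi$ of paths. Each is a continuous piecewise affine map $\pi:[0,1]\to\mathbb R^d$ with $\pi(0)=K_0$. The paths depend on the class $\mathcal P_L$, but not on the fleet or the channel. The server abandons a path when a received report exceeds a threshold $\tau$. At the end it fits a model.

**Definition 2 (Consistency).** Let $\zeta=10^{-3}$. A fleet is *consistent* with a run if every visited gain stabilizes all of its plants and every report $y$, received from agent $n$ at gain $K$, satisfies
$$\|y-m_{\theta_n}(K)\|\le\tfrac12\|m_{\theta_n}(K)\|+\zeta\tau. \tag{1}$$

**Algorithm 1 (EdgeFedLQR).** The inputs are the paths $\Pi$, constants $a,a_1>0$, and an integer $H$. Set $\tau=aH^\beta$.

1. For each $\pi\in\Pi$ and $j=0,1,\dots,H$:
   - Broadcast the checkpoint $\pi(j/H)$.
   - Collect every agent's report, one coordinate per packet, repeating lost packets.
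   - If a received report has norm above $\tau$, record an *alarm* and go to the next path.
2. If $\epsilon+1/H\le a_1$ and some fleet $(\widehat\theta_n)\in\mathcal F_\epsilon$ is consistent with the run, output $K_\star(\widehat\theta_1)$. Otherwise output $K_0$.

Finitely many paths locate the plant to within the checkpoint spacing and the heterogeneity.

**Lemma 2 (Identification).** There are a finite set $\Pi$ and $a_0>0$ with the following property. For each $a\in(0,a_0]$ there is $C_a$, independent of $M$, $H$, and $\epsilon$, such that any two fleets $(\theta_n),(\theta'_n)\in\mathcal F_\epsilon$ consistent with the same completed run satisfy
$$\min_\pm\|\theta_1\pm\theta_1'\|\le C_a(\epsilon+1/H).\qquad\square$$

## V. Packet Complexity Analysis

Assumptions 1–3 hold throughout, and $\beta\in\{1,2\}$.

### A. Achievability

**Theorem 1 (Stability and accuracy of EdgeFedLQR).** There are $\Pi$, $a$, $a_1$, and $C_1$, depending only on the data, such that the following holds. If
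$$H\ge C_1\qquad\text{and}\qquad H^{2\beta}\ge C_1\sigma^2\log(MH/\delta), \tag{2}$$
then Algorithm 1 is $(\alpha,\delta)$-resilient for $\alpha=C_1(\epsilon^2+H^{-2})$. Its budget is at most $C_1H/q$. □

### B. Converse

**Theorem 2 (Lower bound for every server).** There are $L_0,\alpha_0,c>0$, depending only on $(n_x,n_u,Q,R,\Sigma_0,K_0)$, with the following property. Let $L\ge L_0$, $\epsilon>0$, $\alpha\le\alpha_0$, and $\delta\le(4d)^{-4}$. If $W$ exceeds a threshold that depends only on the data, $M$, and $\epsilon$, then
$$N_\beta^\star\ge c\,W^{1/(2\beta)}/q .$$
This holds even if all reports are known to be exact. □

**Corollary 1 (Optimal redundancy).** Fix $L\ge L_0$, $M$, $\epsilon>0$, and $\alpha$ with $2C_1\epsilon^2\le\alpha\le\alpha_0$. If $\delta\le\min\{(4d)^{-4},1/(M\sigma)\}$ and $W$ is sufficiently large, then
$$c\,\frac{W^{1/(2\beta)}}{q}\ \le\ N^\star_\beta\ \le\ C\,\frac{W^{1/(2\beta)}}{q}.$$
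The constants $c$ and $C$ do not depend on $M,\epsilon,\alpha,q,\sigma$, or $\delta$. □

If instead $\delta$ is fixed and $\sigma\to\infty$, the two theorems differ by a factor of order $(\log\sigma)^{1/(2\beta)}$.

### C. When the Linear Rule Is Necessary

**Theorem 3 (Two linear regimes).** The constants $L_0,\alpha_0$ can be chosen so that the following also holds for $L\ge L_0$ and $\delta\le1/16$, even with exact reports.

(a) *Cost cap.* Let $\alpha\le\alpha_0$. Suppose success also requires $J_{\rm avg}\le\bar J$ at every gain of the run, for a fixed $\bar J$. Then every resilient server has $N\ge c_{\bar J}\,W/(Mq)$.

(b) *Accuracy below the heterogeneity floor.* Let $M\ge d+2$. There are $\epsilon_M,c_M>0$ such that $N^\star_\beta\ge c_\epsilon W/q$ whenever $0<\epsilon\le\epsilon_M$ and $\alpha\le c_M\epsilon^2$. □

### D. Discussion of the Guarantees

*Fleet size.* The rule of [1] decreases as $1/M$. In Corollary 1, cooperation does not reduce the order of the budget, however small $\epsilon>0$ is. Any one agent may be the first to lose stability, and the bounded messages of the others reveal too little about it.

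*The heterogeneity floor.* The guarantee of [1] contains a term of order $\epsilon^2$, which can be removed over ideal links [7]. Over a noisy uplink, this scale is a true threshold. For $M\ge d+2$ and small $\epsilon$, the growth in $W$ changes from $W^{1/(2\beta)}$ to at least $W$ as the target falls from a large to a small multiple of $\epsilon^2$.

*Limitations.* These results count packets. They do not count rollouts or server computation. The paths are obtained by compactness, so we have no bound on how the constants grow with the dimension. The visited gains are stabilizing, but their costs are only bounded by $O(H^2)$, and evaluating them calls for long rollouts. By Theorem 3(a), some growth of the cost is unavoidable for any budget sublinear in $W$.

*Answers to the research questions.*

- *RQ1.* In the regime of Corollary 1, the linear dependence on $W$ can be lowered to $W^{1/4}$ and no further.
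- *RQ2.* In the same regime, cost messages need quadratically more delivered packets than gradient messages. Coordinates attain the optimal order, so projections can improve only the constant.
- *RQ3.* ResiFedLQR keeps its iterates in the initial sublevel set. Among servers with such a cap, the factor $W/M$ in its rule cannot be improved. Linear growth is also necessary below the heterogeneity floor, under the conditions of Theorem 3(b).

## VI. Conclusion

For similar controllable plants and accuracy above the heterogeneity floor, stabilizing federated learning needs far fewer packets than averaging suggests. The optimal exponents of $\sigma^2\log(1/\delta)$ are $1/4$ for gradient messages and $1/2$ for cost messages. They are set by the order of the pole of each message at the stability boundary. Explicit paths and the optimal dependence on the dimension remain open.

## Appendix

Write $\nu=n_x$ and $F=A-BK$. Let $\chi_\theta(K)$ be the characteristic polynomial of $F$, and put $\rho(\theta,K)=\rho(F)$.

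### A. Proof of Lemma 1

Constants here may depend on $b$. Let $P$ and $\Sigma$ solve $P=Q_K+F^\top PF$ and $\Sigma=\Sigma_0+F\Sigma F^\top$, and put $E=RK-B^\top PF$. By [2],
$$J=\operatorname{tr}(P\Sigma_0)=\operatorname{tr}(Q_K\Sigma),\qquad\nabla J=2E\Sigma .$$
Hence $\|P\|,\|\Sigma\|\le CJ$. Since $J\ge\operatorname{tr}(Q\Sigma_0)$, this proves (b).

For (c), expand $(F-B\Delta)^k$ and group the terms by their number $j$ of factors $B\Delta$. Summing over $k$ gives
$$\Gamma(K+\Delta)\le\sum_{j\ge0}\Gamma(K)^{j+1}\|B\Delta\|_2^j\le2\Gamma(K).$$

It remains to prove (a).

*Step 1 (reduction to a trace).* We have $\|F^{i+j}\|_2\le\|F^i\Sigma^{1/2}\|\,\|\Sigma^{-1/2}F^j\|$, and
$$\sum_i\|F^i\Sigma^{1/2}\|^2\le\frac{\operatorname{tr}(P\Sigma)}{\lambda_{\min}(Q)},\qquad\sum_j\|\Sigma^{-1/2}F^j\|^2\le\frac{\nu}{\lambda_{\min}(\Sigma_0)}.$$
Apply Cauchy–Schwarz to the pairs $(i,i)$ and to the pairs $(i,i+1)$. This gives
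$$\Gamma^2\le C\operatorname{tr}(P\Sigma)\le CJ^2 ,$$
which is the first claim. For the second, it suffices to show $\operatorname{tr}(P\Sigma)\le C(1+\|\nabla J\|)$.

*Step 2 (comparison with $K_0$).* Put $F_0=A-BK_0$, so that $F=F_0-B(K-K_0)$. Using $B^\top PF=RK-E$, the equation for $P$ becomes $P=Y+F_0^\top PF$, where
$$Y=Q+K_0^\top RK+(K-K_0)^\top E .$$
Therefore
$$P=\sum_{k\ge0}(F_0^\top)^k\,Y F^k. \tag{3}$$
By compactness of $\mathcal P_L$, $\|F_0^k\|\le C\gamma^k$ for a uniform $\gamma<1$. By Schur triangularization, the powers of a bounded matrix with spectral radius at most one are $O((k+1)^{\nu-1})$. Also $\|E\|\le C\|\nabla J\|$, since $\Sigma\succeq\Sigma_0$. So (3) gives $J\le C(1+\|\nabla J\|)$. Consequently
$$Y\Sigma=(Q+K_0^\top RK)\Sigma+\tfrac12(K-K_0)^\top\nabla J$$
has norm at most $C(1+\|\nabla J\|)$.

*Step 3 (moving $\Sigma$ past $F^k$).* Let $G=\Sigma^{-1}F\Sigma$ and $\Omega=\Sigma^{-1}+F^\top\Sigma_0^{-1}F$. The equation for $\Sigma$ gives $F\Sigma\Omega=\Sigma\Sigma_0^{-1}F$, so $G=\Sigma_0^{-1}F\Omega^{-1}$. The matrix $\Omega\succ0$ is bounded, and
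$$\det\Omega=\frac{\det(I+\Sigma_0^{-1}F\Sigma F^\top)}{\det\Sigma}=\frac1{\det\Sigma_0}.$$
Hence $\Omega^{-1}$ and $G$ are bounded. As $G$ is similar to $F$, we get $\|G^k\|\le C(k+1)^{\nu-1}$. By (3),
$$P\Sigma=\sum_{k\ge0}(F_0^\top)^k\,Y\Sigma\,G^k ,$$
and this has norm at most $C(1+\|\nabla J\|)$. ∎

### B. Facts about the Stability Boundary

Let $\mathcal D$ be the set of real monic polynomials of degree $\nu$ with $\rho<1$. Its closure $\overline{\mathcal D}=\{\rho\le1\}$ is compact. Call $f\in\partial\mathcal D$ *regular* if its roots on the unit circle are one simple real root or one simple conjugate pair.

Regular polynomials are dense in $\partial\mathcal D$: keep one such root or pair and shrink the other roots. They form a smooth hypersurface, because $\rho$ is smooth near them and has nonzero derivative under scaling of the roots.

**(F1) Growth of the cost.** Suppose $\chi_\theta(K)$ is regular. Near $(\theta,K)$, the critical eigenvalues and their spectral projections are smooth, and the other eigenvalues stay in a smaller disc. So, locally, $\|F^k\|\le C\rho^k$, and $J\le C/(1-\rho)$ wherever $\rho<1$.

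**(F2) The pole at eigenvalue one.** Suppose the critical root is $1$. Let $\lambda$ and $\mathsf P$ be the nearby eigenvalue and its projection. Substituting $F^k=\lambda^k\mathsf P+F^k(I-\mathsf P)$ into the cost shows that
$$J-\frac{\|Q_K^{1/2}\mathsf P\Sigma_0^{1/2}\|^2}{1-\lambda^2}$$
extends smoothly across $\lambda=1$. (The continuous-time version is [10, Prop. 3.1].) With $D=\det(I-F)$, the function $\phi=DJ$ therefore extends smoothly in $(\theta,K)$. At $\lambda=1$, with $f=\chi_\theta(K)$, we have $\mathsf P=\operatorname{adj}(I-F)/f'(1)$, and so
$$\phi=\frac{\|Q_K^{1/2}\operatorname{adj}(I-F)\Sigma_0^{1/2}\|^2}{2f'(1)}. \tag{4}$$
It follows that $D^\beta\|m_\theta\|$ extends continuously, with boundary value $\phi\,\|\nabla_KD\|^{\beta-1}$.

**(F3) Slices.** A *slice* is a family of gains $K_1+uk^\top$, $k\in\mathbb R^\nu$. It is *good* for $\theta$ if $(A-BK_1,Bu)$ is controllable. By pole placement, $k\mapsto\chi_\theta(K_1+uk^\top)$ is then an affine bijection onto the monic polynomials. Heymann's lemma [14] states that every controllable plant has a good slice. Goodness is the nonvanishing of a polynomial in $(K_1,u)$, so good slices form an open dense set.

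**(F4) Recovering a plant.** We have
$$\det(zI-F)=\det(zI-A)\det\big(I+K(zI-A)^{-1}B\big).$$
The terms of degree at most one in $K$ determine all $A^kB$. For a controllable plant, $A=[AB,\dots,A^\nu B]\,[B,\dots,A^{\nu-1}B]^\dagger$. Thus $\theta$ is a smooth function of the coefficients of $\chi_\theta$, viewed as a polynomial in $(z,K)$. So $\theta\mapsto\chi_\theta$ is injective on controllable plants and has injective differential.

**(F5) Affine symmetries.** The convex hull of $\overline{\mathcal D}$ is the simplex with vertices $f_j=(z-1)^j(z+1)^{\nu-j}$, $0\le j\le\nu$ [15]. Write $f=\sum_jw_jf_j$ with $\sum_jw_j=1$. An affine bijection $T$ of $\overline{\mathcal D}$ permutes the vertices. The *reflection* $f(z)\mapsto(-1)^\nu f(-z)$ reverses their order, and corresponds to $\theta\mapsto-\theta$.

The substitution $s=(z-1)/(z+1)$ maps the unit disc to the left half-plane. For $i<j$ and positive weights, the roots of $w_is^i+w_js^j$ all lie in the closed left half-plane if and only if $j-i\le2$. So the edge $[f_i,f_j]$ lies in $\overline{\mathcal D}$ exactly when $|i-j|\le2$, and $T$ preserves this graph.

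- Let $\nu\ge4$. Only the vertices $0$ and $\nu$ have degree two, so after a reflection $T$ fixes $0$. Its neighbors $1$ and $2$ have different degrees and are fixed. Inductively, $j+2$ is fixed as the last remaining neighbor of $j$. Hence $T$ is the identity or the reflection. The same is clear for $\nu=1$.
- For $\nu=3$, $T$ preserves $\{0,3\}$. For $\nu=2$, it permutes three vertices. In both cases, any $T$ other than the identity and the reflection becomes the exchange $w_1\leftrightarrow w_2$ after composing with reflections on the left or right.

### C. Proof of Lemma 2

Since $\mathcal P_L$ is bounded, we may assume that $\epsilon+1/H$ is as small as needed. Let $m,m'$ be the exact messages of one agent at one checkpoint under the two fleets. From (1),
$$\|m\|\le3\|m'\|+4\zeta\tau, \tag{5}$$
$$\|m\|,\ \|m'\|\ge\tau/2\quad\text{if this agent raises an alarm.} \tag{6}$$

Each $\mathcal S(\theta)$ is open and connected [16]. Any of its points can therefore be reached from $K_0$ by a polygonal *approach* inside $\mathcal S(\theta)$. Along an approach, the messages of all plants near $\theta$ are uniformly bounded. By (6), if a fleet near $\theta$ is consistent and $H$ is large, no alarm occurs on the approach.

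*Step 1 (every perturbation moves the boundary).* Fix $\theta\in\mathcal P_L$ and a unit direction $e$ in the space of plants. We claim that some gain $K_*$ in a good slice has $\chi_\theta(K_*)$ regular and $\partial_\theta\rho(\theta,K_*)[e]\ne0$.

Suppose not. On any good slice,
$$X=\partial_t\chi_{\theta+te}\big|_{t=0}\circ\chi_\theta^{-1}$$
is an affine vector field on monic polynomials, and it is tangent to the regular hypersurface. Its flow $T_t$ consists of affine maps and is analytic in $t$.

Let $\Phi(f)=\prod_{i\le j}(1-\lambda_i\lambda_j)$, where the $\lambda_i$ are the roots of $f$. This is a polynomial in the coefficients. It vanishes on $\partial\mathcal D$ and nowhere on $\mathcal D$. For regular $f$, tangency gives $\Phi(T_tf)=0$ for small $t$, and analyticity gives it for all $t$. By density, the same holds for every $f\in\partial\mathcal D$.

Hence no trajectory meets both $\mathcal D$ and $\partial\mathcal D$, and $T_t\mathcal D=\mathcal D$ for all $t$. Each $T_t$ permutes the vertices $f_j$, and by continuity in $t$ it fixes them. So $X=0$. Good slices are dense, so $\partial_t\chi_{\theta+te}|_{t=0}$ vanishes at every gain. This contradicts (F4).

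*Step 2 (nearby plants).* For $(\theta,e)$ and $K_*$ as above, choose balls $U\ni\theta$ and $V\ni K_*$ and a neighborhood $\mathcal E$ of $e$. Take them so small that (F1) holds on $U\times V$ and that $|\partial_\theta\rho[e']|\ge c$ there for all $e'\in\mathcal E$.

Scaling the roots within the slice gives $K_\pm\in V$ with $\rho(\theta,K_-)<1<\rho(\theta,K_+)$. Use the path that approaches $K_-$ and then runs straight to $K_+$. Shrink $U$ so that, for all its plants, the approach has bounded messages and $K_+$ is not stabilizing.

Suppose both fleets lie in $U$ and the direction of $\theta_1'-\theta_1$ lies in $\mathcal E$. By consistency, $K_+$ was not visited. So some agent $n$ raised an alarm at a gain $K\in V$. By (6) and Lemma 1(b), $J_{\theta_n}(K)\ge c_aH$. Then (F1) gives $0<1-\rho(\theta_n,K)\le C_a/H$, and hence
$$|\rho(\theta_1,K)-1|\le C_a(\epsilon+1/H).$$
The same holds for $\theta_1'$. The mean value theorem gives $\|\theta_1-\theta_1'\|\le C_a(\epsilon+1/H)$.

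Cover the compact set of pairs $(\theta,e)$ by finitely many sets $U\times\mathcal E$, with the radius of each $U$ halved. This yields finitely many paths and a number $\xi>0$ such that the lemma holds whenever $\|\theta_1-\theta_1'\|<\xi$. Negating a fleet preserves consistency, so the case $\|\theta_1+\theta_1'\|<\xi$ is covered too.

*Step 3 (distant plants).* The pairs $(\theta,\theta')\in\mathcal P_L^2$ with $\min_\pm\|\theta\pm\theta'\|\ge\xi$ form a compact set. For each pair we find a path and neighborhoods of $\theta$ and $\theta'$ such that, for small $a$ and large $H$, fleets in these neighborhoods cannot both be consistent. A finite subcover, again with halved radii, then finishes the proof.

*Case 1: some $K$ has $\rho(\theta,K)<1<\rho(\theta',K)$, or the reverse.* By symmetry, assume the former, and use an approach to $K$ in $\mathcal S(\theta)$. Consistency of the first fleet excludes alarms, so $K$ is visited. Then the second fleet is not consistent.

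*Case 2: no such $K$ exists.* On a slice that is good for both plants, $T=\chi_{\theta'}\circ\chi_\theta^{-1}$ and its inverse map $\mathcal D$ into $\overline{\mathcal D}$. So $T$ is an affine bijection of $\overline{\mathcal D}$.

Suppose $T$ were the identity or the reflection on every such slice. Then the algebraic sets $\{K:\chi_{\theta'}(K)=\chi_{\pm\theta}(K)\}$ would together be dense, and so would cover $\mathbb R^d$. One of them would equal $\mathbb R^d$, and (F4) would give $\theta'=\pm\theta$, which is excluded.

By (F5), therefore, $\nu\in\{2,3\}$. After changing the signs of the plants, which changes no message, $T$ exchanges $w_1$ and $w_2$ on some slice.

On this slice, $D=2^\nu w_0$ for both plants. Consider points with $w_0=0$ and all other $w_j>0$. They are regular for both plants, because a polynomial in $s$ of degree at most two with positive coefficients is Hurwitz. At these points, $f'(1)$ equals $2^{\nu-1}w_1$ for $\theta$ and $2^{\nu-1}w_2$ for $\theta'$.

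On a good slice $F$ is cyclic, so $\operatorname{adj}(I-F)\ne0$. Also $\nabla_KD\neq0$, because $D$ is a nonconstant affine function along the slice. By compactness of $\overline{\mathcal D}$, the numerator of (4) and $\|\nabla_KD\|$ are bounded above and away from zero. Taking $w_1/w_2$ small, we find a point where the boundary value in (F2) for $\theta'$ is at most $\zeta$ times the value for $\theta$.

Let $\pi$ be an approach for $\theta$ on $[0,\frac12]$. On $[\frac12,1]$, let it be a short segment of the slice along which $D$ decreases, passing through the chosen point at $t=\frac34$.

For each plant $\vartheta$ near $\theta$ or $\theta'$, the function $D$ has one zero $t_\vartheta$ on this segment, close to $\frac34$. The gains with $t\ge t_\vartheta$ do not stabilize $\vartheta$. By (F2), there are constants $r>0$ and $r'\le\zeta r$ such that, before the respective zeros,
$$\frac r2\le(t_\vartheta-t)^\beta\|m_\vartheta(\pi(t))\|\le2r,\qquad(t_{\vartheta'}-t)^\beta\|m_{\vartheta'}(\pi(t))\|\le2r' \tag{7}$$
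for all $\vartheta$ near $\theta$, all $\vartheta'$ near $\theta'$, and $t\ge\frac12$. We require $a_0\le4r$, so that $h:=(4r/\tau)^{1/\beta}\ge1/H$.

Suppose both fleets are consistent. Then some agent, with plants $\vartheta$ and $\vartheta'$ in the two fleets, raises an alarm at a parameter $\hat t$ with $\frac12<\hat t<\min(t_\vartheta,t_{\vartheta'})$. By (6) and (7), $t_\vartheta-\hat t\le h$. The interval $[\hat t-2h,\hat t-h]$ contains a visited checkpoint, which lies on the segment when $H$ is large. At that checkpoint,
$$\|m_\vartheta\|\ge\frac{r}{2(3h)^\beta}\ge\frac\tau{72},\qquad\|m_{\vartheta'}\|\le\frac{2r'}{h^\beta}\le\frac{\zeta\tau}2 .$$
Then (5) gives $1/72\le5.5\,\zeta$, which is false. ∎

### D. Proofs of Theorem 1 and Corollary 1

Take $\Pi$ from Lemma 2. Let $\Lambda$ be a common Lipschitz constant of the paths, and let $b$ bound their norms. Choose $a\le a_0$ with $C_b(4a)^{1/\beta}L\Lambda\le\frac12$.

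At most $Md|\Pi|(H+1)$ packets are delivered. Take $C_1$ large in (2). Then $\zeta\tau\ge2$, and a Gaussian union bound shows that all noise terms are at most $\zeta\tau/(2\sqrt d)$ in magnitude with probability at least $1-\delta$. Work on this event. By Assumption 2, the true fleet satisfies (1) at every stabilizing checkpoint.

*Stability.* Each path starts at $K_0\in\mathcal S$. Suppose a checkpoint $K\in\mathcal S$ raises no alarm. Then (1) gives $\|m_{\theta_n}(K)\|\le3\tau$ for all $n$, and Lemma 1(a) gives
$$\Gamma_{\theta_n}(K)\le C_b(4a)^{1/\beta}H .$$
The next step $\Delta$ satisfies $\|B\Delta\|_2\le L\Lambda/H$ for every plant. By Lemma 1(c), the next checkpoint lies in $\mathcal S$ and has $\Gamma_{\theta_n}\le CH$. By induction, all visited gains are stabilizing, with costs $O(H^2)$. In particular, the true fleet is consistent.

*Accuracy.* If $\epsilon+1/H>a_1$, the output $K_0$ has gap at most $L\le C(\epsilon^2+H^{-2})$. Otherwise, Lemma 2 shows that $\widehat\theta_1$ is, up to sign, within $C(\epsilon+1/H)$ of every $\theta_n$.

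We use the certainty-equivalence bound [17]: for $\theta,\theta'\in\mathcal P_L$ with $\|\theta-\theta'\|\le c$, the gain $K_\star(\theta')$ stabilizes $\theta$, and
$$J_\theta(K_\star(\theta'))-\min J_\theta\le C\|\theta-\theta'\|^2 .$$
The constants are uniform because $K_\star$ is smooth, $\nabla J_\theta(K_\star(\theta))=0$, and $\mathcal P_L$ is compact. Choose $a_1$ small enough for this bound to apply. Averaging over the agents and using $\min J_{\rm avg}\ge\frac1M\sum_n\min J_{\theta_n}$ gives the stated gap.

*Budget.* Each agent needs at most $d|\Pi|(H+1)$ deliveries. Each delivery takes $1/q$ packets in expectation. This proves Theorem 1.

For Corollary 1, take $H=\lceil C'W^{1/(2\beta)}\rceil$. For $C',W\ge1$ and $M\sigma\le1/\delta$, we have $MH\le2C'\delta^{-2}$. So (2) holds when $C'$ is a large enough constant. For large $W$, also $C_1H^{-2}\le\alpha/2$. The lower bound is Theorem 2. ∎

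### E. A Change of Measure

From now on all reports are exact. Consider one server with finite budget, two fleets with laws $\mathbb P$ and $\mathbb P'$, and a set $\mathcal G$ of gains that stabilize both fleets. Stop the run at its first gain outside $\mathcal G$, recording that gain but no reply. If there is no such gain, keep the whole run. Let $\mathcal V$ be the sum, over the packets delivered in the stopped run, of the squared difference between their payloads under the two fleets.

The following is a standard second-moment argument.

**Lemma 3.** If an event $\mathcal A$ is determined by the stopped run and $\mathcal V\le\bar v$ on $\mathcal A$, then $\mathbb P'(\mathcal A)\ge\mathbb P(\mathcal A)^2e^{-\bar v/\sigma^2}$.

*Proof.* For a delivered packet, let $\Delta_t$ be the payload difference and $z_t$ the noise under $\mathbb P'$. The likelihood ratio of the stopped run is
$$Z=\prod_t\exp\Big(\frac{\Delta_tz_t}{\sigma^2}-\frac{\Delta_t^2}{2\sigma^2}\Big).$$
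Each $\Delta_t$ is fixed before $z_t$ is drawn. So $Z^2e^{-\mathcal V/\sigma^2}$ is the stopped value of a nonnegative $\mathbb P'$-martingale with mean one, and its expectation is at most one. By Cauchy–Schwarz,
$$\mathbb P(\mathcal A)^2=\big(\mathbb E'[Z\mathbf 1_{\mathcal A}]\big)^2\le\mathbb E'\big[e^{\mathcal V/\sigma^2}\mathbf 1_{\mathcal A}\big]\le e^{\bar v/\sigma^2}\mathbb P'(\mathcal A).\qquad∎$$

Both converses use a reference plant $\theta^\circ$. It is controllable, has an invertible matrix $A$, and has $K_0$ as a stabilizing but nonoptimal gain.

To construct it, take a controllable pair $(F,B)$ with $F$ stable and invertible. The two plants $(F\pm BK_0,\pm B)$ have gradients $2(RK_0\mp B^\top PF)\Sigma$ at $K_0$, which cannot both vanish. Choose one with nonzero gradient and perturb it slightly to make $A$ invertible. We take $L_0$ so large that $\mathcal P_{L_0}$ contains a neighborhood of $\theta^\circ$.

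### F. Proof of Theorem 2

A successful server must leave a neighborhood of $K_0$. We place a stability boundary across its route, at a location where agent 1 delivers few packets.

*Step 1 (the server must move).* Choose $\ell,\alpha_0>0$ such that the box
$$\mathcal B=\{K:\max_{i,j}|(K-K_0)_{ij}|\le\ell\}$$
lies in $\mathcal S(\theta^\circ)$ and contains no $\alpha_0$-optimal gain of $\theta^\circ$. Let $\mathbb P$ be the law of a resilient server with budget $N$ when all plants equal $\theta^\circ$. Put $\mathsf N=\max\{1,qN\}$.

Each agent delivers at most $qN$ packets in expectation. By resilience and Markov's inequality, the following hold together with probability at least $\frac12$:

- the run leaves $\mathcal B$;
- agent 1 delivers at most $8\mathsf N$ packets;
- the fleet delivers at most $8M\mathsf N$ packets.

For some $(i,j)$, there is a subevent $\mathcal A_0$ of probability at least $1/(2d)$ on which the first gain outside $\mathcal B$ has its largest deviation from $K_0$ in entry $(i,j)$. Relabel the states so that $j=1$. Let $x^\top$ be row $i$ of $K-K_0$.

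*Step 2 (alternative plants).* Let $S$ be the nilpotent shift with $Se_k=e_{k+1}$. For a small constant $\kappa\in(0,\frac13]$ and $s\in[\ell/4,\ell]$, define $\theta^s$ by
$$B^s=-s^{-1}e_1e_i^\top,\qquad A^s=B^sK_0+\kappa S .$$
These plants are controllable and are stabilized by $K_0$. They form a compact family, so they lie in $\mathcal P_{L_0}$ for large $L_0$ and all choices of $(i,j)$. The closed loop $\kappa S+s^{-1}e_1x^\top$ has characteristic polynomial
$$f(z)=z^\nu-\frac1s\sum_{k=1}^\nu\kappa^{k-1}x_kz^{\nu-k}.$$
Put $\psi(K)=\max_\pm\sum_k(\pm1)^k\kappa^{k-1}x_k$. Then
$$\min_\pm\,(\pm1)^\nu f(\pm1)=1-\psi(K)/s. \tag{8}$$
Both values $(\pm1)^\nu f(\pm1)$ are positive for a stable polynomial. So no gain with $\psi(K)\ge s$ stabilizes $\theta^s$.

For $K\in\mathcal B$, we have $f=z^{\nu-1}(z-x_1/s)+O(\kappa)$, with $|x_1/s|\le4$. Fix $\kappa$ so small that at most one root, counted with multiplicity, has modulus at least $\frac12$. Such a root $\lambda$ is real. Evaluating $f$ at the sign of $\lambda$ and using (8) gives
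$$1-|\lambda|\ge2^{-\nu}(1-\psi/s)\quad\text{whenever }\psi<s .$$
Hence $1-\rho\ge c(s-\psi)$ on $\mathcal G_s=\{K\in\mathcal B:\psi(K)<s\}$.

The set of $(s,K)\in[\ell/4,\ell]\times\mathcal B$ with $\rho\le1$ is compact, and its points with $\rho=1$ are regular. So (F1) and Lemma 1(b) give
$$\|m_{\theta^s}(K)\|+\|m_{\theta^\circ}(K)\|\le C(s-\psi(K))^{-\beta},\qquad K\in\mathcal G_s. \tag{9}$$

Let $I=[\ell/4,\ell/2]$. Fix $\eta\in(0,\ell/2]$, depending on $\epsilon$, such that $\|\theta^s-\theta^{s+\eta}\|\le\epsilon$ for all $s\in I$. Let $\mathbb P_s$ be the law when agent 1 has plant $\theta^s$ and all other agents have $\theta^{s+\eta}$. This fleet lies in $\mathcal F_\epsilon$ and is stabilized by every gain in $\mathcal G_s$.

*Step 3 (a poorly observed boundary).* Fix a run in $\mathcal A_0$. Its first gain outside $\mathcal B$ has
$$\psi\ge|x_1|\Big(1-\frac\kappa{1-\kappa}\Big)>\frac\ell2 .$$
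So, for every $s\in I$, its first gain outside $\mathcal G_s$ has $\psi\ge s$.

Let $\psi_t$ be the values of $\psi$ at the packets delivered by agent 1. By (9), the quantity $\mathcal V$ for the set $\mathcal G_s$ satisfies
$$\mathcal V_s\le C\sum_t|s-\psi_t|^{-2\beta}+CM\mathsf N\eta^{-2\beta}.$$

Remove from $I$ all points within $h=|I|/(64\mathsf N)$ of some $\psi_t$. This removes at most a quarter of $I$. Over the remainder, the sum has integral at most $16\mathsf Nh^{1-2\beta}\le C\mathsf N^{2\beta}$. By Markov's inequality, on at least half of $I$,
$$\mathcal V_s\le\bar v:=C\big(\mathsf N^{2\beta}+M\mathsf N\eta^{-2\beta}\big).$$

*Step 4 (conclusion).* Let $\mathcal A_s$ be the event that the run leaves $\mathcal G_s$, its first gain outside has $\psi\ge s$, and $\mathcal V_s\le\bar v$. By Step 3 and Fubini's theorem, some fixed $s\in I$ has $\mathbb P(\mathcal A_s)\ge1/(4d)$. Under $\mathbb P_s$, this event destabilizes agent 1. Lemma 3 gives
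$$\delta\ge\mathbb P_s(\mathcal A_s)\ge(4d)^{-2}e^{-\bar v/\sigma^2}\ge\sqrt\delta\,e^{-\bar v/\sigma^2}.$$
Hence $\bar v\ge W/2$. For large $W$, this forces $\mathsf N>\max\{1,M\eta^{-2\beta}\}$. Then $\mathsf N=qN$ and $\bar v\le2C\mathsf N^{2\beta}$, so $qN\ge cW^{1/(2\beta)}$. ∎

### G. Proof of Theorem 3

Write $\theta^\circ=(A,B)$ and $K^\circ=K_\star(\theta^\circ)$. Let $F,P,\Sigma$ be as in Appendix A, evaluated at $K^\circ$. Optimality gives $RK^\circ=B^\top PF$. Hence $A=(I+BR^{-1}B^\top P)F$, and $F$ is invertible.

For the plant $r\theta^\circ$ at the gain $K^\circ$, we have $P_r=\sum_kr^{2k}(F^k)^\top Q_{K^\circ}F^k$ and $E_r=RK^\circ-r^2B^\top P_rF$. Since $E_1=0$ and $\partial_rP_r\succeq0$,
$$\partial_r\nabla J_{r\theta^\circ}(K^\circ)\big|_{r=1}=-2B^\top\big(2P+\partial_rP_r|_{r=1}\big)F\Sigma\ne0. \tag{10}$$

**(a)** By (10), $\theta^\circ$ and $(1-t)\theta^\circ$ have different optimal gains for some small fixed $t>0$. Decrease $\alpha_0$ so that they have no common $\alpha_0$-optimal gain. Compare the two homogeneous fleets, and let $\mathcal G$ be the set on which both costs are at most $\bar J$. Payloads are bounded on $\mathcal G$.

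Consider a run that succeeds for the first fleet. Either its first gain outside $\mathcal G$ violates the cap for the second fleet, or it stays in $\mathcal G$ and its output is inaccurate for the second fleet. In both cases the stopped run shows a failure for the second fleet.

By Markov's inequality, with $\mathbb P$-probability at least $\frac12$ this happens together with $\mathcal V\le\bar v:=C_{\bar J}MqN$. Lemma 3 gives $\delta\ge\frac14e^{-\bar v/\sigma^2}$. Since $\delta\le1/16$, we obtain $\bar v\ge W/2$.

**(b)** Let $t$ be a small constant multiple of $\epsilon$. We use two fleets in $\mathcal F_\epsilon$ that differ only in agent 1:

- agent 1 has plant $\theta^\circ$ in the first fleet and $(1-t)\theta^\circ$ in the second;
- for each of the $d$ pairs $(i,j)$, one agent has plant $(A,B+te_je_i^\top)$;
- the remaining agents, of which there is at least one, have plant $(1+t)\theta^\circ$.

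The last group forces $\rho(A-BK)<1/(1+t)$, so the two fleets have the same set $\mathcal S$. On this set, both $\operatorname{tr}(A-BK)$ and $\operatorname{tr}(A-BK)-tK_{ij}$ have modulus less than $\nu$. Hence $|K_{ij}|\le2\nu/t$. So $\overline{\mathcal S}$ is a compact subset of the stabilizing sets of both versions of agent 1. The payloads of that agent are therefore bounded on $\mathcal S$ by a constant $C_\epsilon$.

We claim that, for some $c_M'>0$ and all small $t$, no gain is $c_M't^2$-optimal for both fleets. Otherwise, along a sequence $t\to0$, there are gains $K_t$ with gap $o(t^2)$ for both. They are bounded, since $J\ge c\|K\|^2$. Lower semicontinuity of the cost and uniqueness of the LQR optimum give $K_t\to K^\circ$.

Near $K^\circ$, the Hessians of the fleet costs are uniformly bounded. So both fleet gradients at $K_t$ are $o(t)$. Subtracting them gives
$$\nabla J_{\theta^\circ}(K_t)-\nabla J_{(1-t)\theta^\circ}(K_t)=o(t),$$
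which contradicts (10). This proves the claim.

For $\alpha\le c_M\epsilon^2$ with $c_M$ small, a success for the first fleet is thus a failure for the second. Apply Lemma 3 as in (a), with $\mathcal G=\mathcal S$. Only agent 1 contributes to $\mathcal V$, so we may take $\bar v=C_\epsilon qN$. Again $\bar v\ge W/2$. ∎
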